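# Sharp Generalization Guarantees in Restricted Data Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Du and Dwork showed that, in adaptive data analysis, a privacy budget can be spent again on distant attributes. Their guarantee needs those attributes to be independent in all $n$ sampled individuals at once. We show that only the dependence within an average individual matters. Our transfer theorem allows any rate of decay, uses windows whose length does not grow with $n$, and is tight up to a constant factor for single-attribute queries. We also determine, up to logarithmic factors, the smallest error that any mechanism can achieve on interval queries, for every rate of decay.

## 1 Introduction

An analyst who chooses each query after seeing the earlier answers can overfit a sample, and differential privacy is a general defense against this [5, 2]. The defense is expressed by transfer theorems, such as that of Jung et al. [10]: a private mechanism that is accurate on its sample is also accurate on the population. For $k$ arbitrary linear queries, Gribelyuk et al. [9] recently achieved error $\tilde O(1/\sqrt n+\sqrt k/n)$. Steinke and Ullman [13] had shown that on a large domain no mechanism survives more than $O(n^2)$ queries.

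A genome-wide association study may need far more queries than this, but each of them reads a small part of the genome, and remote parts are nearly independent. Du and Dwork [4] made use of this structure. In their most general model, attributes separated by a gap of $d$ positions are related with probability $(1-p)^{d+1}$. They require privacy only within each window of $4d+1$ attributes, and they add $2n(1-p)^{d+1}$ to the failure probability.

That term is the chance that even one individual has a long-range dependence. It forces the windows to have length of order $(\log n)/p$. For slower decay the cost is much higher. If the dependence across a gap of $d$ is $d^{-s}$, the same argument needs windows of length $n^{1/s}$. For $s\le 1/2$, one query per attribute then already puts $n^2$ queries in a window.

Our first result removes this cost. Let $\theta(d)$ bound the total variation distance from independence between an interval of attributes and everything more than $d$ positions away. Let $L$ be a random length with $\Pr[L>d]=\theta(d)$.

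**Theorem 1.** (Informal) *Suppose a sample-accurate mechanism has privacy loss $\varepsilon_d$ on the attributes within distance $d$ of each permitted query support. Then the usual transfer theorem holds, with the privacy term replaced by $\mathbb E[1-e^{-\varepsilon_L}]$. For single-attribute queries this is optimal up to a constant factor, for every $\theta$.*

Under the hypotheses of [4], it follows that windows of length $O(1/p)$ suffice for every $n$ (Corollary 10). The theorem also permits queries on several distant attributes, and averages across the whole record. Both are excluded in [4].

For intuition, we can test for overfitting on a set $I$ of attributes by giving one individual fresh values on $I$. To keep that individual correctly distributed we must also change some nearby attributes, and a suitable coupling confines these changes to distance $L$. The mechanism notices the change with probability about $1-e^{-\varepsilon_L}$. An individual for whom $L$ is huge may be fully exposed, but contributes at most $1/n$ to any query.

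Our second result concerns all mechanisms, private or not.

**Theorem 2.** (Informal) *Suppose each query reads an interval of attributes, of any length, and each attribute is read at most $k$ times. Up to logarithmic factors, the smallest achievable error is the minimum of $1$ and*
$$\frac1{\sqrt n}+\min_{d\ge0}\left(\theta(d)+\frac{\sqrt{k(d+1)}}{n}\right).$$

For $\theta(d)=(d+1)^{-s}$ and long records, this is $n^{-1/2}+(k/n^2)^{s/(2s+1)}$. So nearly $n^2$ queries per attribute can be answered for every $s>0$. The argument of [4], even combined with the mechanism of [9], stops at $n^{2-1/s}$ queries per attribute.

Several of our tools come from earlier work. The passage through the posterior distribution is from [10], and the coupling is that of Goldstein [8] and Berbee [3]. Couplings have been used to bound privacy loss for correlated data [12] and for subsampling [1]. Privacy for subsets of attributes is studied in [7]. Adaptive analysis with dependence *between* individuals, a different problem, is studied in [11]. The upper bound in Theorem 2 runs a variant of the mechanism of [9] on each region of the record. The design and analysis of that subroutine are theirs. We add that it tolerates an analyst who sees dependent side information about every individual.

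## 2 Preliminaries

An individual is a record $x=(x[1],\dots,x[m])$ whose attributes lie in finite alphabets of arbitrary size. We write $x[I]$ for the attributes in $I\subseteq[m]$. The sample is $S=(X_1,\dots,X_n)\sim P^n$.

A query is a function $q$ from records to $[0,1]$, with sample mean $q(S)$ and population mean $q(P)$. It is *supported on* $I$ if it depends only on $x[I]$. A mechanism $\mathcal M$ holding $S$ gives answers $a_j\in[0,1]$ to finitely many queries $q_j$, chosen adaptively by an analyst. The transcript is $\Pi=\Pi(S)$.

**Definition 3.** $\mathcal M$ is *$(\alpha,\beta)$-sample accurate* if $\Pr[\max_j|a_j-q_j(S)|>\alpha]\le\beta$ for every analyst. It is *$(\alpha,\beta)$-distributionally accurate* if the same holds with $q_j(P)$ in place of $q_j(S)$.

**Definition 4.** $\mathcal M$ is *$(\varepsilon,\delta)$-DP on* $J\subseteq[m]$ if
$$\Pr[\Pi(S)\in F]\le e^\varepsilon\Pr[\Pi(S')\in F]+\delta$$
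for every analyst, every event $F$, and all $S,S'$ that differ in one individual and only in attributes of $J$. The value $\varepsilon=\infty$ imposes no constraint.

Du and Dwork phrase their privacy hypothesis in terms of the queries that touch $J$. Definition 4 is the form in which their proofs use it. It implies, for every $[0,1]$-valued function $h$,
$$\mathbb E\,h(\Pi(S'))\ge e^{-\varepsilon}\big(\mathbb E\,h(\Pi(S))-\delta\big).\tag{1}$$

We measure dependence by the absolute regularity ($\beta$-mixing) coefficient
$$\operatorname{dep}(U;V)=\operatorname{TV}(P_{UV},P_U\times P_V)=\mathbb E\operatorname{TV}(P_{U\mid V},P_U).$$
If one of $U,V$ takes a fixed value except with probability $\eta$, then
$$\operatorname{dep}(U;V)\le2\eta,\tag{2}$$
because replacing that variable by the fixed value moves both the joint law and the product law by at most $\eta$.

**Definition 5.** For nonempty $I\subseteq[m]$, let $I^d$ be the set of positions within distance $d$ of $I$, and put
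$$\theta_P(I,d)=\operatorname{dep}\big(X[I];\,X[[m]\setminus I^d]\big),\qquad X\sim P.$$
A *profile* is a nonincreasing function $\theta:\{0,1,\dots\}\to[0,1]$ that vanishes for $d\ge m-1$. Its *dependence length* is a nonnegative integer random variable $L$ with $\Pr[L>d]=\theta(d)$. We call $P$ *$\theta$-mixing* if $\theta_P(I,d)\le\theta(d)$ for all intervals $I$ and all $d$.

A formula for a profile is understood to be capped at $1$ and set to zero from $m-1$ on.

### 2.1 Transfer Theorems

Theorem 3.5 of [10] says that an $(\varepsilon,\delta)$-DP, $(\alpha,\beta)$-sample accurate mechanism is $(\alpha+e^\varepsilon-1+c+2f,\ \beta/c+\delta/f)$-distributionally accurate for all $c,f>0$.

Du and Dwork extend this to their *decaying correlation model* with parameter $p\in(0,1]$. They use one property of the model: an interval decouples from the attributes more than $d$ positions away, except with probability $2(1-p)^{d+1}$. We therefore formalize the model as $\theta$-mixing with $\theta(d)=2(1-p)^{d+1}$. Their main theorem is the following.

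**Theorem 6** ([4, Theorem 14]). *In the decaying correlation model, let $d\ge1$ and suppose that:*

1. *$\mathcal M$ is $(\varepsilon,\delta)$-DP on each window $[i-2d,i+2d]$.*
2. *$\mathcal M$ is $(\alpha,\beta)$-sample accurate on the queries supported on each window $[i-d,i+d]$.*
3. *Every query is supported on at most $d+1$ consecutive attributes.*

*Then for all $c,f>0$, $\mathcal M$ is $(\alpha',\beta')$-distributionally accurate with*
$$\alpha'=\alpha+(e^\varepsilon-1)+c+2f,\qquad\beta'=m\Big(\frac\beta c+\frac\delta f\Big)+2n(1-p)^{d+1}.$$

## 3 Arbitrary Decay

We first show how to refresh the attributes in $I$ while changing only nearby attributes. The lemma is a finite form of maximal coupling [8, 3]. Its useful feature is that one coupling serves all distances simultaneously.

**Lemma 7.** *Suppose $\theta_P(I,d)\le\theta(d)$ for all $d$. There is a random triple $(X,X',L)$ such that $X$ and $X'$ each have law $P$, the record $X'$ is independent of $X[I]$, $L$ has the law of the dependence length, and $X$ and $X'$ agree outside $I^L$.*

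*Proof.* Call two records $d$-equivalent if they agree outside $I^d$. The classes become coarser as $d$ grows, and for $d=m-1$ there is only one.

Fix a value $u$ of $X[I]$ and let $\mu=P(\cdot\mid X[I]=u)$. We couple $\mu$ with $P$ in stages $d=0,\dots,m-1$. At stage $d$, within each $d$-class, match as much of the remaining $\mu$-mass as possible with remaining $P$-mass. All earlier matches also lie within $d$-classes, so after this stage the mass matched in a class $C$ is $\min\{\mu(C),P(C)\}$. The final coupling therefore gives pairs that are not $d$-equivalent probability at most
$$1-\sum_C\min\{\mu(C),P(C)\}.$$
This is the total variation distance between the marginals of $\mu$ and $P$ outside $I^d$. Its average over $u$ is $\theta_P(I,d)$.

Now draw $u$ from the law of $X[I]$, and draw $(X,X')$ from the coupling for $u$. Then $X\sim P$, and $X'\sim P$ conditionally on every $u$. The least $R$ for which $X$ and $X'$ are $R$-equivalent satisfies $\Pr[R>d]\le\theta(d)$. By stochastic domination we can extend the probability space to carry an $L\ge R$ with the required law. ∎

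**Theorem 8.** (General Access) *Let $\theta$ be a profile with dependence length $L$. Let $\mathcal I$ be a family of $N$ sets such that $\theta_P(I,d)\le\theta(d)$ for all $I\in\mathcal I$ and $d\ge0$. Suppose that:*

1. *For all $I\in\mathcal I$ and $d\ge0$, $\mathcal M$ is $(\varepsilon_d,\delta_d)$-DP on $I^d$.*
2. *$\mathcal M$ is $(\alpha,\beta)$-sample accurate.*
3. *Every query is a convex combination of queries, each supported on a member of $\mathcal I$.*

*Put $\Lambda=\mathbb E[1-e^{-\varepsilon_L}]$ and $\Delta=\mathbb E[e^{-\varepsilon_L}\delta_L]$. Then for all $c,f>0$, $\mathcal M$ is $(\alpha',\beta')$-distributionally accurate with*
$$\alpha'=\alpha+\Lambda+c+2f,\qquad\beta'=\frac\beta c+N\max\left\{\frac\Delta f,\ \exp\Big(-\frac{nf^2}{2(\Lambda+f)}\Big)\right\}.$$

*Proof.* Fix an analyst. Let $Q_\pi$ be the law of a uniformly random member of $S$ given $\Pi=\pi$, so that $q(Q_\pi)=\mathbb E[q(S)\mid\Pi=\pi]$.

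We begin as in [10]. Let $B$ be the event that some answer has sample error greater than $\alpha$. All errors are at most $1$, so
$$\max_j|a_j-q_j(Q_\Pi)|\le\mathbb E\big[\max_j|a_j-q_j(S)|\ \big|\ \Pi\big]\le\alpha+\Pr[B\mid\Pi].\tag{3}$$
By Markov's inequality, this exceeds $\alpha+c$ with probability at most $\beta/c$.

Next fix $I\in\mathcal I$. Let $\tau(\pi)$ be the total variation distance between the marginals of $Q_\pi$ and $P$ on $I$. Let $g_\pi(x)$ indicate that $x[I]$ is more likely under $Q_\pi$ than under $P$. Then $g_\pi$ is supported on $I$, and $\tau(\pi)=g_\pi(Q_\pi)-g_\pi(P)$. We must bound the probability $\gamma$ that $\Pi$ lies in
$$F=\{\pi:\tau(\pi)>\Lambda+2f\}.$$

Generate the sample from $n$ independent triples $(X_i,X_i',L_i)$ given by Lemma 7. Let $S^i$ be $S$ with $X_i$ replaced by $X_i'$, and let $W_i=1-e^{-\varepsilon_{L_i}}$. Given all the triples, $S$ and $S^i$ differ in one individual and only within $I^{L_i}$. Apply (1) to $h(\pi)=1_F(\pi)g_\pi(X_i)$, and then average over the triples:
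$$\mathbb E\big[1_F(\Pi(S^i))\,g_{\Pi(S^i)}(X_i)\big]\ge\mathbb E\big[(1-W_i)\,1_F(\Pi)\,g_\Pi(X_i)\big]-\Delta.$$
The sample $S^i$ has the same law as $S$ and is independent of $X_i[I]$. The left side therefore equals $\mathbb E[1_F(\Pi)g_\Pi(P)]$. Since $g_\Pi\le1$, we get
$$\mathbb E\big[1_F(\Pi)\,(g_\Pi(X_i)-g_\Pi(P))\big]\le\mathbb E[1_F(\Pi)W_i]+\Delta.\tag{4}$$
Average over $i$ and write $\overline W=\frac1n\sum_iW_i$. The left side becomes $\mathbb E[1_F(\Pi)\tau(\Pi)]$, so
$$\gamma(\Lambda+2f)\le\mathbb E[1_F(\Pi)\overline W]+\Delta.$$

Suppose $\gamma>\Delta/f$. Then $\mathbb E[\overline W\mid\Pi\in F]\ge\Lambda+f$, which in particular forces $\Lambda>0$. The $W_i$ are independent, lie in $[0,1]$, and have mean $\Lambda$. For $t>0$, Jensen's inequality conditional on $\Pi\in F$ gives
$$\gamma\,e^{tn(\Lambda+f)}\le\mathbb E\,e^{tn\overline W}\le e^{n\Lambda(e^t-1)}.$$
Take $t=-\ln(1-y)$ with $y=f/(\Lambda+f)$. Then $\Lambda(e^t-1)=f$ and $t\ge y+y^2/2$, so $\gamma\le\exp(-nf^2/(2(\Lambda+f)))$.

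A union bound now shows that, except with probability $\beta'$, the quantity (3) is at most $\alpha+c$ and $\tau(\Pi)\le\Lambda+2f$ for every $I\in\mathcal I$. In that case $|q(Q_\Pi)-q(P)|\le\Lambda+2f$ for every query supported on a member of $\mathcal I$, and hence for every convex combination of such queries. The triangle inequality finishes the proof. ∎

If we know $(\varepsilon,\delta)$-DP only at one radius $d$, we may use $(\infty,0)$ at all larger radii. This gives $\Lambda\le\varepsilon+\theta(d)$ and $\Delta\le\delta$. So $\theta(d)$ needs to be small compared with the desired error, rather than with $1/n$.

Using all radii gives more. Suppose that queries read single attributes and that intervals of length $\ell\le\varepsilon^{-2}$ have privacy loss $\varepsilon\sqrt\ell$, which is the growth given by advanced composition. For $\theta(d)=(d+1)^{-s}$ and $\varepsilon\le1/2$,
$$\Lambda\le\int_0^1\Pr\big[\varepsilon\sqrt{2L+1}>u\big]\,du=\begin{cases}O_s(\varepsilon)&s>1/2,\\ O(\varepsilon\log(1/\varepsilon))&s=1/2,\\ O_s(\varepsilon^{2s})&s<1/2.\end{cases}$$
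Thus for $s>1/2$ the privacy term is within a constant factor of its value under full independence.

**Remark 9.** For $\theta$-mixing $P$, Theorem 8 covers queries on any $t$ attributes, however far apart, with $N\le m^t$ and profile $(2t-1)\theta$. To see this, fix $d$ and a set $I$ with $|I|\le t$. Split $I$ wherever consecutive elements are more than $d$ apart, and let $J_1,\dots,J_v$ be the intervals spanned by the pieces. Then $\bigcup_aJ_a^d=I^d$, and $J_a^d$ misses every other $J_b$. Detaching the $X[J_a]$ one at a time makes them independent of each other and of the attributes outside $I^d$, at a cost of $v\theta(d)$ in total variation. Restoring their joint law costs another $(v-1)\theta(d)$.

## 4 Exponential Decay

The hypotheses of Theorem 6 mention only one window length. They also control longer windows, because a record can be changed one window at a time.

**Corollary 10.** *Assume the hypotheses of Theorem 6. Let $\rho=(1-p)^{d+1}$ and $\kappa=\frac{1+\rho}{1-\rho}$. Then for all $c,f>0$, $\mathcal M$ is $(\alpha',\beta')$-distributionally accurate with*
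$$\alpha'=\alpha+\kappa\varepsilon+c+2f,\qquad\beta'=m\left(\frac\beta c+\max\left\{\frac{\kappa\delta}f,\ e^{-nf^2/(2\kappa\varepsilon+2f)}\right\}\right).$$

*Proof.* By a union bound, $\mathcal M$ is $(\alpha,m\beta)$-sample accurate. Let $\mathcal I$ consist of the $m$ intervals $[i,i+d]\cap[m]$. Each $I^t$ is covered by $g(t)=\lceil(d+1+2t)/(4d+1)\rceil$ privacy windows. Changing these one at a time shows that we may take
$$\varepsilon_t=g(t)\varepsilon,\qquad\delta_t=g(t)e^{g(t)\varepsilon}\delta.$$
Hence $\Lambda\le\varepsilon\,\mathbb Eg(L)$ and $\Delta\le\delta\,\mathbb Eg(L)$.

If $g(t)>j\ge1$, then $2t>j(4d+1)-d-1\ge2j(d+1)-2$. Therefore $\Pr[g(L)>j]\le\theta(j(d+1)-1)\le2\rho^j$, and
$$\mathbb Eg(L)\le1+2\sum_{j\ge1}\rho^j=\kappa.$$
Now apply Theorem 8, whose bounds are increasing in $\Lambda$ and $\Delta$. ∎

Theorem 6 is informative only when $\rho<1/(2n)$, and there $\kappa\le1+2/n$. The corollary has $\kappa<2.2$ as soon as $d+1\ge1/p$, for every $n$. It contains a new exponential term, but that term decreases with $n$. For $f=\varepsilon$ it contributes $me^{-\Omega(n\varepsilon)}$, which is negligible at the sample size $\Theta(\varepsilon^{-2}\log m)$ needed even to estimate $m$ fixed means to within $\varepsilon$.

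## 5 Tightness of the Transfer Theorem

Suppose that changing $\ell$ attributes has privacy loss $\phi(\ell)$. The best such bound for a given mechanism is nondecreasing and subadditive, so we assume these properties. For single-attribute queries, Theorem 8 applies with $\varepsilon_d=\phi(2d+1)$. We show that the resulting $\Lambda$ is attained up to a constant factor. The mechanism publishes noisy membership bits, which is a standard way to make a private algorithm overfit.

**Theorem 11.** *Fix $m$, a profile $\theta$, and a nondecreasing subadditive $\phi:\{0,1,\dots\}\to[0,\infty)$ with $\phi(0)=0<\phi(1)$. Let $\Lambda=\mathbb E[1-e^{-\phi(2L+1)}]$. For each $n$ there are a $\theta$-mixing $P$ and a mechanism such that, as $n\to\infty$:*

1. *The mechanism is $(\phi(|J|),0)$-DP on every set $J$, and is $(o(1),o(1))$-sample accurate.*
2. *An analyst who asks two queries about the first attribute obtains error at least $\Lambda/200$ with probability $1-o(1)$.*

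*Proof.* Let $Z$ be uniform on $[2n]$. Independently, let $R$ equal $L+1$ or $1$, each with probability $1/2$. Under $P$, the first $R$ attributes equal $Z$ and the others equal a blank symbol $\bot$.

Consider an interval $I$ with left endpoint $a$. If $a>d+1$, then $X[I]$ is blank unless $R>d+1$. If $a\le d+1$, then the attributes outside $I^d$ are blank unless $R>d+1$. Since $\Pr[R>d+1]=\theta(d)/2$, inequality (2) shows that $P$ is $\theta$-mixing.

For any record $x$ and any $z\in[2n]$, define the margin
$$M_x(z)=\big(\#\{j:x[j]=z\}-\#\{j:x[j]\notin\{z,\bot\}\}\big)_+.$$
Each record has positive margin for at most one $z$. Let $\psi=\min\{\phi,1\}$, which is also nondecreasing and subadditive, and put $h_S(z)=\max_i\psi(M_{X_i}(z))$. Changing $\ell$ attributes of one record affects at most two margins, each by at most $2\ell$. So it changes $h_S$ by at most $2\psi(2\ell)\le4\phi(\ell)$ in $\ell_1$ norm.

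The mechanism draws independent bits $Y_z$ with means $\frac12+\frac1{20}h_S(z)$. Each outcome of a bit has probability at least $9/20$, so the vector $Y$ has privacy loss at most $4\phi(\ell)/9$. The mechanism requires the first query to be identically zero, and answers with a number in $[0,1/n]$ that encodes $Y$. It answers one more query with the sample mean plus Laplace noise of scale $2/(n\phi(1))$, clipped to $[0,1]$. This adds privacy loss $\phi(1)/2$, and item 1 follows.

The analyst's second query is $q(x)=Y_{x[1]}$, with $Y_\bot=0$. Let $\nu_z$ be the fraction of individuals with $Z_i=z$. Then $q(S)-q(P)=\sum_zY_z(\nu_z-\frac1{2n})$. We have $h_S(z)=0$ unless $\nu_z\ge1/n$, so
$$\mathbb E[q(S)-q(P)\mid S]=\frac1{20}\sum_zh_S(z)\Big(\nu_z-\frac1{2n}\Big)\ge\frac1{40}\sum_z\nu_zh_S(z)\ge\frac1{40n}\sum_i\psi(R_i).$$
The conditional variance is at most $\sum_z(\nu_z-\frac1{2n})^2$, whose expectation is at most $1/n$. Moreover,
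$$\mathbb E\psi(R)\ge\tfrac12\mathbb E\psi(L+1)\ge\tfrac14\mathbb E\psi(2L+1)\ge\Lambda/4.$$
By Chebyshev's inequality and the law of large numbers, the second answer exceeds $q(P)$ by at least $\Lambda/160-o(1)$ with probability $1-o(1)$. ∎

## 6 Optimal Error for Interval Queries

We now allow any mechanism. Call an analyst *$k$-bounded* if each query comes with an interval on which it is supported, and each attribute belongs to at most $k$ of these intervals. The lengths and the order of the intervals are unrestricted.

For the lower bound we use the following consequence of [13, Theorem 1.2 and Section 3.6].

**Theorem 12** (Steinke and Ullman). *There is a constant $C_0$ such that for every integer $s\ge1$, on a sufficiently large finite domain, no mechanism with $s$ samples is $(1/10,1/5)$-distributionally accurate for all distributions and all analysts who ask at most $C_0s^2$ queries.*

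For the upper bound we need a mechanism for one region that remains accurate when all distant attributes are revealed. Appendix A obtains it by adapting [9].

**Lemma 13.** *Let $r,T\ge1$ be integers and let $\lambda\ge1$. Put*
$$\eta=2^{-r},\qquad K=T+7(r+1)4^r,\qquad b=\lceil48\lambda^{3/2}\sqrt K/\eta\rceil.$$
*There is a mechanism with the following guarantee. Let $(U_i,V_i)$ be $(r+1)b$ i.i.d. finite-valued pairs with $\operatorname{dep}(U;V)\le\eta/4$. The mechanism receives the $U_i$. The analyst receives all the $V_i$ and asks at most $T$ queries about $U$. Then, except with probability $7rKe^{-\lambda}$, every answer is within $10r\eta$ of its mean under $P_U$.*

**Theorem 14.** *There is an absolute constant $C$ such that the following holds for all $n,m,k\ge1$ and every profile $\theta$. Let*
$$\mathcal E=\min\left\{1,\ \frac1{\sqrt n}+\min_{d\ge0}\Big(\theta(d)+\frac{\sqrt{k(d+1)}}n\Big)\right\}.$$

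1. *For each $\gamma\in(0,1/2)$, some mechanism is $(C\mathcal E\ln^5(2nmk/\gamma),\gamma)$-distributionally accurate for all $\theta$-mixing distributions and all $k$-bounded analysts.*
2. *If the alphabets are sufficiently large, any mechanism that is $(\alpha,1/10)$-distributionally accurate for all such distributions and analysts has $\alpha\ge\mathcal E/C$.*

*Proof of item 1.* Let $d\le m-1$ attain the inner minimum. We use the scales $h=2^l(d+1)$ for $0\le l\le\lceil\log_2m\rceil$, and the regions
$$J_{h,a}=(ah,(a+2)h]\cap[m],\qquad 0\le a<m/h.$$
Assign a query to the smallest scale $h$ that is at least the length of its interval, and to the $a$ for which its left endpoint lies in $(ah,(a+1)h]$. The query is then supported on $J_{h,a}$.

A region at the smallest scale receives at most $k(d+1)$ queries. At any other scale, each query covers more than $h/2$ of the region's at most $2h$ positions, so the region receives at most $4k$ queries. Thus $T=4k(d+1)$ bounds the number of queries in every region.

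Split the sample into disjoint parts, three for each scale. Answer the queries for $J=J_{h,a}$ with a separate copy of the mechanism of Lemma 13, run on the values $U_i=X_i[J]$ in the part indexed by $(h,a\bmod3)$.

All other regions that use this part are more than $d$ positions from $J$. Their copies read these individuals only through $V_i=X_i[[m]\setminus J^d]$. So the real analyst and all other copies can be simulated by a single analyst who knows the $V_i$ and draws the other parts of the sample itself. Since $\operatorname{dep}(U;V)\le\theta(d)$, Lemma 13 applies to every copy provided that $\theta(d)\le\eta/4$.

Let $G=\ln(2nmk/\gamma)$. Let $\eta$ be the smallest integer power of two that is at least $C_1G^4\mathcal E$, where $C_1$ is a large constant. If $\eta>1/2$, the claimed error is at least $1$ for large $C$, and there is nothing to prove. Otherwise $\mathcal E<1$, $\theta(d)\le\eta/4$ and $\eta\ge n^{-1/2}$, so $r$ and $\ln K$ are $O(G)$. There are $O(mG)$ regions, so some $\lambda=O(G)$ makes the total failure probability at most $\gamma$.

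The number of individuals used is
$$3(\lceil\log_2m\rceil+1)(r+1)b=O\left(G^4\Big(\frac{\sqrt{k(d+1)}}\eta+\frac1{\eta^2}\Big)\right)=O(n/C_1),$$
because $\sqrt{k(d+1)}\le n\mathcal E$ and $1\le n\mathcal E^2$. This is at most $n$ when $C_1$ is large. The error is $10r\eta=O(G^5\mathcal E)$.

*Proof of item 2.* We may assume $\alpha\le1/20$. A distribution with one Bernoulli attribute and all others constant is $\theta$-mixing. The standard lower bound for estimating its mean gives $\alpha=\Omega(n^{-1/2})$.

Let $d\le m-1$ be least with $\theta(d)\le20\alpha$, and let $s=\lceil100\alpha n\rceil$. Then $s=O(\alpha n)$ and $s\le5n$. Given a distribution $Q$ on the domain of Theorem 12, define $P$ as follows. With probability $10\alpha$, the first $d+1$ attributes all equal a single draw from $Q$ and the rest are blank. Otherwise the whole record is blank.

For $t<d$, inequality (2) gives $\theta_P(I,t)\le20\alpha<\theta(t)$. For $t\ge d$, either $I$ misses $[d+1]$ or $I^t$ contains $[d+1]$, so $\theta_P(I,t)=0$. Hence $P$ is $\theta$-mixing.

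From $s$ samples of $Q$ we can generate $n$ samples of $P$, unless more than $s$ of them are non-blank. By Markov's inequality this happens with probability at most $1/10$. We can then answer $k(d+1)$ adaptive queries about $Q$. Extend each query by $q(\bot)=0$, pose $k$ of them on each of the first $d+1$ attributes, and divide the answers by $10\alpha$, clipping to $[0,1]$.

The resulting mechanism is $(1/10,1/5)$-distributionally accurate for every $Q$. Theorem 12 gives $k(d+1)<C_0s^2=O(\alpha^2n^2)$. So each of $n^{-1/2}$, $\theta(d)$ and $\sqrt{k(d+1)}/n$ is $O(\alpha)$. ∎

In the decaying correlation model with $m\ge1/p$, the sample complexity for error $\alpha$ is therefore $\tilde\Theta(\alpha^{-2}+\sqrt{k/p}/\alpha)$. For $\theta(d)=(d+1)^{-s}$ with fixed $s$ and $m\ge\alpha^{-1/s}$, it is $\tilde\Theta(\alpha^{-2}+\sqrt k\,\alpha^{-1-1/(2s)})$.

## 7 Labels and Hidden Subpopulations

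Disease status or ancestry can create dependence between attributes at every distance. Du and Dwork handle an observed binary label by running one mechanism for each of its values. Our transfer theorem needs no change to the mechanism, and the label may be unobserved.

**Theorem 15.** *Suppose each individual has a label $y\in[H]$, and the mixing hypothesis of Theorem 8 holds for each conditional distribution $P_y$. Assume conditions 1–3 of that theorem, where queries may also read the label and no privacy is required for it. Then for every $\gamma\in(0,1)$, $\mathcal M$ is distributionally accurate with parameters*
$$\alpha'+\frac12\sqrt{\frac Hn}+\sqrt{\frac{\ln(1/\gamma)}{2n}}\qquad\text{and}\qquad\beta'+\gamma.$$

*Proof.* Condition on the labels $y_1,\dots,y_n$, and count the label as part of $x[I]$ for every $I$. The individuals are now independent with laws $P_{y_i}$. Repeat the proof of Theorem 8, using Lemma 7 for $P_{y_i}$ and defining $\tau$ and $g_\pi$ relative to $\overline P=\frac1n\sum_iP_{y_i}$. The coupling never changes a label. Inequality (4) holds with $P_{y_i}$ in place of $P$, and averaging over $i$ produces $\overline P$. The conditional probability of the event $B$ averages to at most $\beta$. So all answers are within $\alpha'$ of their means under $\overline P$, except with probability $\beta'$.

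Finally, $\operatorname{TV}(\overline P,P)$ is at most the total variation distance between the empirical and true laws of the label. That distance has mean at most $\frac12\sqrt{H/n}$ by Cauchy–Schwarz. Changing one label changes it by at most $1/n$, so McDiarmid's inequality completes the proof. ∎

## 8 Discussion

One might hope to replace total variation by correlation, but uniformly small correlation does not suffice. Let attributes $2,\dots,m$ be independent uniform signs. Let the first attribute be a copy of the whole sign vector, with each coordinate flipped independently with probability $(1-\rho)/2$. Functions of disjoint sets of attributes then have correlation at most $\rho$, by tensorization of maximal correlation [15].

Publishing attributes $2,\dots,m$ of every individual by $\varepsilon$-randomized response is $(\varepsilon|J|,0)$-DP on every set $J$. Now fix $n$ and $\varepsilon,\rho>0$, and let $m$ grow. Each published vector typically has inner product $\Omega(m)$ with its owner's first attribute, and $O(\sqrt m)$ with that of a fresh individual. Thresholding the largest inner product gives, with high probability, a query with sample mean $1$ and population mean $o(1)$.

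Two questions remain. We have not determined the logarithmic factors in Theorem 14. We also do not know whether its rate can be achieved for queries on pairs of distant attributes, which Theorem 8 covers and Theorem 14 does not treat efficiently.

## A Answering Queries Under Side Information

This appendix proves Lemma 13. The reference weights, the hierarchy of batches and the potential argument are due to Gribelyuk et al. [9]. Their Theorem 1.2 assumes i.i.d. samples about which the analyst starts with no information, so we cannot invoke it directly. We give a full proof for a variant with unnormalized weights. The side information enters through the next lemma.

**Lemma 16.** *Let $(U_i,V_i)_{i\le b}$ be i.i.d. finite-valued pairs with $\operatorname{dep}(U;V)\le\eta/4$. Let $\Pi$ be a finite-valued output that specifies at most $T$ queries about $U$. Suppose that, for each fixed value of the $V_i$, it is $(\varepsilon,\delta)$-DP in $(U_1,\dots,U_b)$, where $\varepsilon\le1/2$. Then, except with probability $(2T+1)e^{-b\eta^2/32}+8\delta/\eta$, there are weights $u_i\in[1-2\varepsilon,1+2\varepsilon]$ such that every specified query satisfies*
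$$\Big|\frac1b\sum_iu_iq(U_i)-q(P_U)\Big|\le\eta.$$

*Proof.* Let $P_i$ be the law of $U_i$ given $V_i$. The variables $\operatorname{TV}(P_i,P_U)$ are i.i.d. in $[0,1]$ with mean at most $\eta/4$. By Hoeffding's inequality, except with probability $e^{-b\eta^2/8}$,
$$\frac1b\sum_i\operatorname{TV}(P_i,P_U)\le\eta/2.\tag{5}$$

Now condition on all the $V_i$, so that the $U_i\sim P_i$ are independent. Let $\mu_i$ be the law of $U_i$ given $(\Pi,U_1,\dots,U_{i-1})$. Running the algorithm with a fresh copy of $U_i$ leaves the law of this tuple unchanged and makes it independent of $U_i$. So privacy, applied in both directions, gives
$$\mathbb E\sum_x\big(P_i(x)-e^\varepsilon\mu_i(x)\big)_+\le\delta,\qquad\mathbb E\sum_x\big(\mu_i(x)-e^\varepsilon P_i(x)\big)_+\le\delta.$$
Let $g_i(x)$ be $P_i(x)/\mu_i(x)$ clipped to $[e^{-\varepsilon},e^\varepsilon]$, with $g_i(x)=1$ if $\mu_i(x)=0$. Pointwise,
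$$|g_i\mu_i-P_i|=(P_i-e^\varepsilon\mu_i)_++e^{-\varepsilon}(\mu_i-e^\varepsilon P_i)_+.$$
By Markov's inequality, except with probability $8\delta/\eta$,
$$\frac1b\sum_i\|g_i\mu_i-P_i\|_1\le\eta/4.\tag{6}$$

Set $u_i=g_i(U_i)$, which lies in $[1-2\varepsilon,1+2\varepsilon]$. Given $\Pi$, the queries are fixed. For each of them, the terms
$$u_iq(U_i)-\sum_xg_i(x)\mu_i(x)q(x)$$
are martingale differences with conditional range of length at most $2$. By the Azuma–Hoeffding inequality, their average is at most $\eta/4$ in absolute value for all the queries, except with probability $2Te^{-b\eta^2/32}$. Adding this error to those in (5) and (6) proves the lemma. ∎

We use two standard privacy facts.

- AboveThreshold adds $\mathrm{Lap}(\sigma)$ noise to a threshold and $\mathrm{Lap}(2\sigma)$ noise to each adaptively submitted value. It raises an alarm, and stops, when a noisy value first reaches the noisy threshold. For values of sensitivity $D$ it is $(2D/\sigma,0)$-DP [6, Theorem 3.23].
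- Any adaptive interleaving of $K'$ interactive $(\varepsilon_0,0)$-DP mechanisms, with $\varepsilon_0\le1$, is $(\varepsilon_0\sqrt{2K'\lambda}+2K'\varepsilon_0^2,\ e^{-\lambda})$-DP. This is advanced composition [6, Theorem 3.20], extended to interleavings in [14, Corollary 1.11].

*Proof of Lemma 13.* Divide the $U_i$ into batches $0,\dots,r$ of size $b$. Write $\langle\cdot,\cdot\rangle_j$ for the inner product that averages over batch $j$, and $\|\cdot\|_j$ for its norm. The mechanism keeps functions $w_0,\dots,w_r$ from the domain to $[0,2]$, initially equal to $1$. Put $y_j(q)=\langle w_j,q\rangle_j$ and $\sigma=\eta/(3\lambda)$.

For each $0\le j<r$, the mechanism has a stock of $t_j=(r+1)4^{r-j}+1$ copies of AboveThreshold with threshold $5\eta$, used one after another. It handles a query $q$ as follows.

1. For each $j<r$ and $s\in\{-1,1\}$, submit $s(y_j(q)-y_{j+1}(q))$ to the current copy for $j$.
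2. At the first alarm, say for $(j,s)$, replace $w_j$ by $w_j-s\eta q$ and $w_{j+1}$ by $w_{j+1}+s\eta q/4$, clipping both pointwise to $[0,2]$. Discard the copy and return to step 1. If that stock is now empty, answer $0$ to this and all later queries instead.
3. If there is no alarm, answer $y_0(q)+\mathrm{Lap}(\sigma)$, clipped to $[0,1]$ and rounded to the nearest multiple of $\eta$.

*Privacy.* Fix the analyst's coins, so that the transcript takes finitely many values. The functions $w_j$ are determined by the earlier queries and alarms. Given these, each submitted value and each $y_0(q)$ has sensitivity $2/b$. So every AboveThreshold copy and every noisy answer is $(\varepsilon_0,0)$-DP, where
$$\varepsilon_0=\frac4{b\sigma}\le\frac1{4\sqrt{\lambda K}}.$$
Batch $0$ is read by at most $t_0+T\le K$ of these mechanisms. Batch $j\ge1$ is read by at most $5(r+1)4^{r-j}+2\le4^{-j}K$ of them. Since $\sqrt2/4+1/8<1/2$, composition shows that the transcript is $(2^{-j-1},e^{-\lambda})$-DP in the $U_i$ of batch $j$, for every fixed value of the $V_i$ and of the other batches.

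*The good event.* Apply Lemma 16 to each batch, treating the other batches as internal randomness. Since $b\eta^2\ge48\lambda$, each application fails with probability at most $(2T+1+8/\eta)e^{-\lambda}\le2Ke^{-\lambda}$. When none fails, there are vectors $u^{(j)}\in[0,2]^b$ with
$$\|u^{(j)}-1\|_j\le2^{-j},\qquad|\langle u^{(j)},q\rangle_j-q(P_U)|\le\eta$$
for every query $q$ in the completed transcript.

Step 1 is started at most $T+\sum_jt_j\le K$ times, so at most $3rK$ Laplace variables are drawn. Each exceeds $\lambda$ times its scale in absolute value with probability $e^{-\lambda}$. Thus, except with probability $7rKe^{-\lambda}$, the vectors $u^{(j)}$ exist and no noise variable is that large. Fix such an execution. In it, a submitted value that raises an alarm is at least $4\eta$, and one that does not is at most $6\eta$.

*Progress.* Consider the potential
$$\Phi=\sum_{j=0}^r4^j\|w_j-u^{(j)}\|_j^2,$$
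which is initially at most $r+1$. Clipping cannot increase $\Phi$, because $u^{(j)}\in[0,2]^b$. Expanding the squares shows that an alarm for $(j,s)$ changes $\Phi$ by at most
$$4^j\Big(-2\eta s\big[y_j(q)-y_{j+1}(q)\big]+2\eta s\big[\langle u^{(j)},q\rangle_j-\langle u^{(j+1)},q\rangle_{j+1}\big]+\tfrac54\eta^2\Big).$$
This is at most $4^j(-8+4+\frac54)\eta^2\le-4^j\eta^2$. Since $\Phi\ge0$, level $j$ has at most $(r+1)4^{r-j}<t_j$ alarms. So no stock runs out, and every query reaches step 3.

*Accuracy.* In step 3, consecutive values $y_j(q)$ differ by at most $6\eta$. Also $\Phi\le r+1$, so Cauchy–Schwarz gives
$$|y_r(q)-q(P_U)|\le\|w_r-u^{(r)}\|_r+\eta\le(\sqrt{r+1}+1)\eta.$$
Noise and rounding add at most $\eta$. The total error is at most $(6r+\sqrt{r+1}+2)\eta\le10r\eta$. ∎
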